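# WITH EXP AND LN, THE COST OF A POLYNOMIAL CAN DEPEND ON THE REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent lifting theorem turns lower bounds for extended arithmetic circuits, which use $+,-,\times,/,\exp,\ln$ on exact reals, into time bounds for numerically-branched machines. It requires the circuit bound to hold on every open subset of a chosen region. We ask whether the region matters when the target is a polynomial, and show that it does, even when the degree equals the number of variables.

The sum $\sum_{i\le n}T_d(x_i)$ of Chebyshev polynomials has circuits of size $O(n)$ on $(1,\infty)^n$, but needs size $\Omega(n\sqrt{\log d})$ on every nonempty open subset of $(-1,1)^n$. The power sum $\sum_{i\le n}x_i^d$ needs size $\Omega(n\sqrt{\log d})$ on every neighborhood of the origin, although a machine computes it everywhere in time $O(n)$. A global circuit bound for a polynomial therefore need not lift. Both lower bounds also hold in the form $\Omega(n\log d/\log(2n\log d))$, which for fixed $n$ is optimal up to a factor $O(\log\log d)$. The proofs rest on a degree estimate for iterated tangency loci.

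## 1 INTRODUCTION

Saha et al. (2026) add exponential and logarithm gates to arithmetic circuits in order to study softmax transformers. Anonymous (2026) transfers lower bounds for these *extended arithmetic circuits* (eACs) to Word-RAM algorithms that compute with exact reals and branch on them. The transfer needs a *regional* bound, one that applies to circuits correct on an arbitrarily small open part of a base domain.

Without $\exp$ and $\ln$, the base domain is immaterial for a polynomial, since a rational circuit correct on one open set is correct on a dense open set. With those gates it remains immaterial in bounded degree, up to constant factors and a linear term (Anonymous, 2026, Lemma C.1). This leaves two questions about growing degree. Can a polynomial be cheap on one open set and expensive on another? Can it be expensive for globally correct circuits and cheap for machines?

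We answer both questions affirmatively. The second example is the power sum of Baur & Strassen (1983).

### 1.1 Our Results

**The Model.** All computation is exact and real, with arbitrary real constants and no depth restriction. Let $T_d(\cos\alpha)=\cos d\alpha$. For $n\ge1$ and $d\ge3$, put

$$\beta(n,d):=n\cdot\max\left\{\sqrt{\log d},\ \frac{\log d}{\log(2n\log d)}\right\}.$$

**The Theorems.**

**Theorem 1.1** (The region matters, informal; Theorem 4.2). *The polynomial $\sum_iT_d(x_i)$ has an eAC of size $O(n)$ on $(1,\infty)^n$. On every nonempty open subset of $(-1,1)^n$ it requires size $\Omega(\beta(n,d))$.*

**Theorem 1.2** (Global bounds need not lift, informal; Theorem 4.3). *The polynomial $\sum_ix_i^d$ requires eACs of size $\Omega(\beta(n,d))$ on every neighborhood of the origin. A numerically-branched algorithm computes it on $\mathbb R^n$ in time $O(n)$.*

At $d=n$, each theorem separates $O(n)$ from $\Omega(n\sqrt{\log n})$. Both polynomials have ordinary circuits of size $O(n\log d)$, and we do not close the remaining gap.

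**Consequences.**

**Corollary 1.3** (Machines and additions, informal; Corollary 4.4). *Numerically-branched algorithms need time $\Omega(\beta(n,d))$ for $\sum_iT_d(x_i)$. Over $\mathbb R$, computing $T_d(x_1),\dots,T_d(x_n)$ takes $\Omega(\beta(n,d))-O(n)$ additions and subtractions, even if multiplications and divisions are free.*

### 1.2 Our Techniques

The degree method of Strassen (1973) does not apply directly, because the three gates in $\exp(d\ln x)$ produce arbitrary degree. We instead regard the outputs of the transcendental gates as free coordinates. A circuit of size $s$ becomes an $n$-dimensional analytic leaf in a space of dimension $N=O(s+n)$. In both examples the leaf satisfies $n$ relations $w_i=z_i^d$. Their logarithmic derivatives have bounded degree, with $d$ appearing only as a coefficient.

We look for a variety of small degree on which most of these differential relations persist, by passing repeatedly to tangency loci. Giving up a small fraction of the relations lets us stop after $O(N/n)$ rounds. A weighted count on iterated tangent bundles then bounds the degree by $2^{O(N^2/n)}$.

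Finally, that degree must be $d^{\Omega(n)}$, up to a factor $2^{O(n)}$. For power sums, the reason is that the circuit is regular at the origin. For Chebyshev sums, the reason is that complex conjugation fixes every gate value and inverts each $z_i=e^{\mathrm i\arccos x_i}$.

### 1.3 Other Related Work

Borodin & Cook (1976) relate additions to real zeros. Through the theory of fewnomials (Khovanskii, 1991), Grigoriev (1982) and Risler (1985) bound the real zeros obtainable with $s$ additions by $2^{O(s^2)}$. This gives $\Omega(\sqrt{\log d})$ additions for $T_d$, which Corollary 1.3 raises to $\Omega(\log d/\log\log d)$.

In $n$ variables, fewnomial bounds and the Pfaffian multiplicity bound of Gabrielov (1995) lead to $\Omega(\sqrt{n\log d})$ for our targets. This is below the trivial bound when $d$ is polynomial in $n$. Counting zeros also says nothing on a small open set that contains none. The case $n=1$ of Theorem 1.2 does follow from Gabrielov (1999). Bianconi (1997) proves a qualitative relative of Theorem 1.1: no piece of the sine function is definable from the real exponential.

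Superpolynomial lower bounds for general arithmetic circuits were announced in November 2026; see the account in Raz (2026). They extend to eACs by eliminating $\exp$ and $\ln$ at a cost polynomial in the degree. That route treats all regions alike and loses more than the gaps studied here.

Our geometric theorem is an effective statement in the spirit of Ax (1971) and Bombieri et al. (2007). The residue argument in Lemma 4.1 is standard in that subject. The tangency iteration follows Boardman (1967), and our Step 2 is a form of Terracini's lemma. Binyamini (2017) proves related degree bounds for differential equations.

### 1.4 Discussion

The base domain in the lifting theorem is a substantive choice. For the Chebyshev sum, the domain $\mathbb R^n$ yields only a linear bound, whereas $(-1,1)^n$ yields a superlinear one as $d\to\infty$. The restriction to real $\exp$ and $\ln$ is essential, since cosine and arccosine gates would give size $O(n)$ on the cube.

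### 1.5 Open Problems

Is the true bound $\Theta(n\log d)$ in both theorems? Can the costs of one polynomial on two regions be superpolynomially far apart?

### 1.6 Paper Organization

Section 2 puts circuits in a normal form. Section 3 constructs the varieties of small degree, and Section 4 derives the lower bounds. Appendix A lists imported results. Appendix B proves the two degree estimates.

## 2 PRELIMINARIES

We write $\log$ for $\log_2$, and all implied constants are absolute. A *variety* is an irreducible algebraic subset of complex affine space. The degree of an algebraic set is the sum of the degrees of its components. A *general* point is one outside a proper algebraic subset.

**Definition 2.1** (Extended arithmetic circuit). An eAC is a straight-line program over $\{+,-,\times,/,\exp,\ln\}$ with real constants. Its size is its number of gates. It computes a function on an open set $U$ if every gate is defined throughout $U$ and the output is correct there.

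A *numerically-branched algorithm* is a deterministic Word-RAM algorithm with additional real cells supporting these six operations. Real values affect word memory only through comparisons, or through maps into one word whose fibers are countable unions of intervals (Anonymous, 2026, Definitions 3.1–3.2).

**Definition 2.2** (Network). Let $N=n+t$, and give $X=\mathbb C^N$ coordinates $x_1,\dots,x_n,g_1,\dots,g_t$. A *network* with $t$ gates is a list of pairs $(u_j,v_j)$. One member of the $j$th pair is $g_j$, and the other is a real affine function of $x,g_1,\dots,g_{j-1}$. It is evaluated by solving $v_j=e^{u_j}$ for $g_j$, in order, over the reals. Its *wires* are all real affine functions on $X$.

Thus a network has exponential and logarithm gates, and affine combinations are free.

**Lemma 2.3.** *Near any point where an eAC of size $s$ is defined, its values are wires of a network with at most $4s$ gates.*

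*Proof.* For a large constant $\gamma$, the product $(a+\gamma)(b+\gamma)$ takes two logarithms and one exponential. It determines $ab$ by an affine combination. The quotient $a/b=(a+\gamma)/b-\gamma/b$ takes two logarithms and two exponentials, since $b$ has a fixed sign locally. □

Put

$$\kappa_j=v_je^{-u_j},\qquad \omega_j=\mathrm d\kappa_j/\kappa_j=\mathrm dv_j/v_j-\mathrm du_j.$$

The forms $\mathrm dx_i$ and $v_j\omega_j$ have a triangular coefficient matrix with affine entries. Each diagonal entry is $1$ or $-v_j$. Hence $(x,\kappa)$ are local coordinates wherever all $v_j\ne0$.

Near an evaluation point, the *leaf* $\{\kappa=\mathbf 1\}$ is therefore a complex manifold with coordinates $x$. Holomorphic identities that hold at its real points hold on the leaf.

## 3 THE ENVELOPE THEOREM

### 3.1 Power Configurations

**Definition 3.1.** A *power configuration* of degree $d\ge2$ consists of a network, complex affine functions $z_1,\dots,z_n,w_1,\dots,w_n$ on $X$, and a connected open piece $L$ of a leaf on which $w_i=z_i^d\ne0$ for all $i$.

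Let $X^\circ$ be the set where no $v_j,z_i,w_i$ vanishes. On it define

$$\varphi_i=w_iz_i^{-d},\qquad \eta_i=\mathrm d\varphi_i/\varphi_i,\qquad \Theta=(\omega,\eta).$$

The rational form $\Theta$ takes values in $\mathbb C^t\oplus\mathbb C^n$. It is the differential of $\ln(\kappa,\varphi)$ and vanishes on the tangent bundle $TL$.

For a variety $Y$ meeting $X^\circ$, let $f(Y)=\dim(T_pY\cap\ker\Theta)$ at a general point $p$. This is the dimension of the fiber of $(\kappa,\varphi)|_Y$ at $p$.

### 3.2 The Theorem

**Theorem 3.2** (Envelopes). *Fix a power configuration and a point $p_0\in L$. For each of the pairs*

$$(h,\Delta)=\big(4\lfloor n/24\rfloor,\ 2^{56N^2/n}\big)\qquad\text{and}\qquad(h,\Delta)=\big(0,\ N^{O(N)}\big),$$

*the following hold.*

*(a) Some variety $Y\supseteq L$ of degree at most $\Delta$ has $f(Y)\ge n-h$.*

*(b) There are a variety $Y\ni p_0$ of degree at most $\Delta$ and a linear subspace $E\subseteq\mathbb C^t\oplus\mathbb C^n$ such that*

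- *$\Theta(T_pY)\subseteq E$ for general $p\in Y$;*
- *$\dim\big(E\cap(0\oplus\mathbb C^n)\big)\le h$;*
- *$Y\cap L$ has dimension at least $n-h$ at $p_0$.*

We prove the theorem for the first pair here, and for the second in Appendix B.2. Write $TY\subseteq\mathbb C^N\times\mathbb C^N$ for the closure of the tangent bundle of the smooth locus of $Y$.

**Definition 3.3** (Derived variety). A polynomial $q_0(p)+\sum_lq_l(p)\xi_l$ in $(p,\xi)$ is *admissible* if $\deg q_0\le2$ and $\deg q_l\le1$ for $l\ge1$. A *cut* intersects a variety with the zero set of an admissible polynomial and keeps one component. A variety is *derived* from $Y$ if it is obtained from $TY$ by finitely many cuts, followed by projection to $p$ and closure.

After clearing denominators, the equations $\Theta(\xi)=a$ and $\mathrm dx(\xi)=a$ are admissible for every constant vector $a$.

**Proposition 3.4** (Proved in Appendix B.1). *If $Y_0=\mathbb C^N$ and each $Y_j$ is derived from $Y_{j-1}$, then $\deg Y_k\le4^{(k+2)N}$.*

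*Proof of Theorem 3.2 for the first pair.* Put $m=\lfloor n/24\rfloor$. Steps 1 and 2 build a chain of derived varieties from $X$. All but two rounds lower the dimension by at least $m+1$. The chain therefore has length at most $24N/n+2$, and Proposition 3.4 bounds every degree by $2^{56N^2/n}$.

**Step 1. Large fibers.** Suppose the current variety $Y$ contains $L$. Theorem A.4, applied to the Zariski closure of $L$, gives $TL\subseteq TY$. Choose a component $W$ of $TY\cap\{\Theta(\xi)=0\}$ containing $TL$, and write

$$\dim W=\dim Y+n-e.$$

Suppose $e>m$. The map $\mathrm dx:W\to\mathbb C^n$ is onto, so its fiber over a general $a$ has pure dimension $\dim Y-e$. One component of this fiber contains the connected manifold $TL\cap\{\mathrm dx=a\}$. That component gives a derived variety containing $L$, of dimension at most $\dim Y-e$. Continue with it.

Suppose $e\le m$. Let $Y'\supseteq L$ be the closure of the projection of $W$, and put $c=\dim Y-\dim Y'$. Over a general $p\in Y'$, the fiber $W_p$ has dimension $n-e+c$. It lies in $\ker\Theta$, which has dimension at most $n$, so $c\le e$.

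The fiber $(TY)_p$ has dimension at most $2\dim Y-\dim Y'=\dim Y'+2c$. It is a union of limits of tangent spaces, each containing $T_pY'$ by Theorem A.4. Its image in $\mathbb C^N/T_pY'$ thus has dimension at most $2c$.

Consequently some fiber of $W_p\to\mathbb C^N/T_pY'$ has dimension at least $n-e-c$. That fiber lies in a coset of $T_pY'\cap\ker\Theta$. Hence $f(Y')\ge n-2m$, which proves (a).

**Step 2. Constant relations.** Fix an open neighborhood $\Omega$ of $p_0$. Starting from the result of Step 1, we maintain $f(Y)\ge n-2m$ and $Y\cap\Omega\ne\emptyset$.

Put $r=\dim Y-f(Y)$. Let $Y^\circ$ consist of the smooth points of $Y\cap X^\circ$ at which $\Theta|_{T_pY}$ has rank $r$. Let $M$ be the closure of the image of the rational map $\Theta$ on $TY$, and write $\dim M=r+e$.

Choose a general $(p,\xi)\in TY$ with $p\in\Omega$, and put $a=\Theta(\xi)$. Then $a$ is a smooth point of $M$, and its fiber has pure dimension $2\dim Y-r-e$. Over $Y^\circ$, this fiber is an affine bundle of rank $f(Y)$ over

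$$\Sigma=\{p'\in Y^\circ: a\in\Theta(T_{p'}Y)\}.$$

The closure $Y'$ of a component of $\Sigma$ through $p$ is therefore derived from $Y$ and has dimension $\dim Y-e$.

Locally on $Y^\circ$, the map $\ln(\kappa,\varphi)$ is a submersion onto an $r$-dimensional manifold. Membership in $\Sigma$ says that $a$ is tangent to this manifold, so it depends only on the image point. Each component of $\Sigma$ is thus locally a union of fibers, and $f(Y')\ge f(Y)$.

If $e>m$, continue with $Y'$. Otherwise stop and put $E=T_aM$. For $p'\in\Sigma$, the linear space $\Theta(T_{p'}Y)$ lies in $M$ and passes through $a$, so it lies in $E$. Also $\dim E=\dim Y'+2e-f(Y)$. Renaming $Y'$ as $Y$, we have

$$\Theta(T_pY)\subseteq E\ \text{ for general }p\in Y,\qquad \dim E\le\dim Y-n+4m.\tag{1}$$

**Step 3. Returning to $p_0$.** Shrink $\Omega$ to $p_0$, obtaining pairs $(Y_\nu,E_\nu)$ that satisfy (1). Pass to a subsequence on which both dimensions are constant and both sequences converge (Theorem A.3). Let $E=\lim E_\nu$, and let $Y$ be a component of $\lim Y_\nu$ through $p_0$.

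We check that (1) persists. Near a general point of $Y$, choose a polydisc $P_1\times P_2\subseteq X^\circ$ in which the limit set is a graph over $P_1$ that stays away from $P_1\times\partial P_2$. For large $\nu$, any analytic component of $Y_\nu$ in this polydisc projects properly onto $P_1$. The map $\ln(\kappa,\varphi)$ is constant modulo $E_\nu$ on that component. These components converge to the graph, so the map is constant modulo $E$ on the graph. This gives (1) on an open part of $Y$, and hence at its general point.

The form $\omega$ has rank at least $\dim Y-n$ on $T_pY$. So the projection of $E$ to $\mathbb C^t$ has at least that dimension, and by (1) its kernel has dimension at most $4m$.

Finally, $\ln(\kappa,\varphi)$ maps the germ of $Y$ at $p_0$ into $E$. Its zero fiber lies in $L$ and has dimension at least $\dim Y-\dim E\ge n-4m$. This proves (b). □

## 4 FROM ENVELOPES TO LOWER BOUNDS

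In both applications we show, for each pair in Theorem 3.2, that

$$n\log d=O(n+\log\Delta).\tag{2}$$

The first pair then gives $N=\Omega(n\sqrt{\log d})$, and the second gives $N\log N=\Omega(n\log d)$. Together they give $N=\Omega(\beta(n,d))$.

The networks will have $N=O(s+n)$, where $s$ is the size of the given eAC. That eAC must read every input, so $s\ge n/2$. Thus (2) implies $s=\Omega(\beta(n,d))$.

### 4.1 Chebyshev Sums

**Lemma 4.1.** *Let $Y$ be as in Theorem 3.2(b). Consider the $b\in\mathbb Z^n$ for which some monomial $v^a\varphi^b$, with $a\in\mathbb Z^t$, is constant on $Y$. They form a lattice of rank at least $n-h$.*

*Proof.* The annihilator of $E$ projects onto a subspace of $\mathbb C^n$ of dimension at least $n-h$. Each $(a,b)$ in the annihilator satisfies

$$\sum_ja_j\frac{\mathrm dv_j}{v_j}+\sum_ib_i\frac{\mathrm d\varphi_i}{\varphi_i}=\mathrm d\sum_ja_ju_j\quad\text{on }Y.$$

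Take residues along each prime divisor of a normal projective model of $Y$. The right side is exact, so

$$\sum_ja_j\operatorname{ord}v_j+\sum_ib_i\operatorname{ord}\varphi_i=0.$$

These equations have integer coefficients, so their solution space is spanned by integer solutions. An integer solution gives a monomial with no zeros or poles, which is constant. □

**Theorem 4.2** (Restatement of Theorem 1.1). *Let $d\ge3$. An eAC of size $O(n)$ computes $\sum_iT_d(x_i)$ on $(1,\infty)^n$. Every eAC computing it on a nonempty open subset of $(-1,1)^n$ has size $\Omega(\beta(n,d))$.*

*Proof.* For the upper bound, use $T_d(x)=\cosh\big(d\ln(x+\sqrt{x^2-1})\big)$.

For the lower bound, write $x_i=\cos\alpha_i$ with $0<\alpha_i<\pi$. Theorem A.2 supplies the derivatives $d\sin(d\alpha_i)/\sin\alpha_i$. Shrink the open set so that each $\cos d\alpha_i$ has a fixed nonzero sign. Using square roots, $O(n)$ further gates give all of $\sin\alpha_i$, $\sin d\alpha_i$ and $\cos d\alpha_i$. Lemma 2.3 then gives a power configuration with

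$$z_i=\cos\alpha_i+\mathrm i\sin\alpha_i,\qquad w_i=\cos d\alpha_i+\mathrm i\sin d\alpha_i,$$

where each sine and cosine stands for its wire. Let $\bar z_i,\bar w_i$ be the affine functions with conjugated coefficients. On $L$ we have $z_i\bar z_i=w_i\bar w_i=1$.

Apply Theorem 3.2(b) at a real point $p_0\in L$, and let $\bar Y$ be the conjugate variety. Choose a set $I$ of at most $h$ indices whose unit vectors, together with the lattice of Lemma 4.1, span $\mathbb Q^n$. Define

$$V=Y\cap\bar Y\cap\{z_i\bar z_i=w_i\bar w_i=1\ \text{for all }i\}\cap\{w_i=z_i^d\ \text{for }i\in I\}.$$

Bézout's inequality gives $\deg V\le4^n\Delta^2d^h$.

Suppose $v^a\varphi^b$ is constant on $Y$. Its value is the real number $v(p_0)^a$. Conjugating this relation and using the quadratic equations shows that $v^a\varphi^{-b}$ has the same value on $V$ near $p_0$. Hence $\varphi^{2b}=1$ there. We also have $\varphi_i=1$ for $i\in I$. Taking logarithms near $p_0$ gives $\varphi=\mathbf 1$. So every component of $V$ through $p_0$ satisfies all $n$ equations $w_i=z_i^d$.

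The germ of $L$ at $p_0$ is invariant under conjugation. Both $Y\cap L$ and $\bar Y\cap L$ have codimension at most $h$ in it, so $V\cap L$ has dimension at least $n-2h$ at $p_0$. Since $z$ is injective on $L$ near $p_0$, some component $C$ of $V$ through $p_0$ carries $n-2h$ algebraically independent functions $z_i$.

Fix the corresponding $w_i$ at general values. On this affine section of $C$, those $z_i$ take exactly $d^{n-2h}$ joint values. The section therefore has at least that many components. Thus

$$d^{n-2h}\le\deg C\le4^n\Delta^2d^h.$$

Since $h\le n/6$, this proves (2). □

### 4.2 Power Sums

**Theorem 4.3** (Restatement of Theorem 1.2). *Let $d\ge3$. A numerically-branched algorithm computes $\sum_ix_i^d$ on $\mathbb R^n$ in time $O(n)$. Every eAC computing it on a neighborhood of the origin has size $\Omega(\beta(n,d))$.*

*Proof.* The algorithm tests the sign of each $x_i$ and adds $0$ or $\pm\exp(d\ln|x_i|)$ as appropriate.

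For the lower bound, put $q=d-1$. Theorem A.2 and Lemma 2.3 give a network with wires $w_i$ computing $x_i^q$ near the origin. Let $o\in X$ be its evaluation point at $x=0$. Take $z_i=x_i$, and let $L$ be a nearby piece of the leaf with all $x_i\ne0$. Apply Theorem 3.2(a) and put $f=n-h$. By analytic continuation, $Y$ contains the leaf near $o$.

Choose $\rho>0$ so that $(x,\kappa-\mathbf 1)$ identifies a neighborhood of $o$ with the polydisc of radius $2\rho$. On the closed polydisc of radius $\rho$, there is a constant $C$ with

$$|w_i-x_i^q|\le C\|\kappa-\mathbf 1\|.\tag{3}$$

**Step 1. A relative error bound.** We claim that each $p\in Y$ in the open polydisc of radius $\rho$ has at least $f$ indices $i$ with

$$|w_i-x_i^q|\le C\rho^{-q}\,\|\kappa-\mathbf 1\|\,|x_i|^q.\tag{4}$$

This is a closed condition, so we may take $p$ general. The equations $\kappa=\kappa(p)$ and $w_i=\varphi_i(p)x_i^q$ define an analytic subset of the larger polydisc. It has a component $F$ through $p$ of dimension at least $f$.

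Among points of $F$ with all $|x_i|\le\rho$, choose one with the most coordinates of modulus $\rho$. Suppose there are fewer than $f$, and fix those coordinates. The resulting slice of $F$ has positive dimension everywhere. By maximality, no other coordinate reaches modulus $\rho$ on its part in the closed polydisc. That part is then a compact analytic set of positive dimension, which is impossible.

So at least $f$ coordinates have modulus $\rho$ at the chosen point. For these indices, (3) gives $|\varphi_i(p)-1|\rho^q\le C\|\kappa(p)-\mathbf 1\|$, which is (4).

**Step 2. Rescaling.** For $\varepsilon>0$, the algebraic set

$$\{(p,\ x(p)/\varepsilon):\ p\in Y,\ w_1(p)=\dots=w_n(p)=\varepsilon^q\}$$

has degree at most $\Delta$. Take a limit along a sequence $\varepsilon\to0$, and let $G\subseteq\mathbb C^n$ be the fiber of the limit over $p=o$. By Theorem A.3, $G$ has at most $\Delta$ components.

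The set $G$ contains all $q^n$ vectors $\zeta$ of $q$th roots of unity, by considering the leaf points with $x=\varepsilon\zeta$. On the other hand, divide (4) by $\varepsilon^q$ and let $p\to o$. This shows that every point of $G$ has at least $f$ coordinates that are $q$th roots of unity.

Each component of $G$ therefore has $f$ constant coordinates and contains at most $q^{n-f}$ of the vectors $\zeta$. Hence $q^{n-h}\le\Delta$, which proves (2). □

### 4.3 Machines and Additions

**Corollary 4.4** (Restatement of Corollary 1.3). *Let $d\ge3$.*

*(a) Every numerically-branched algorithm computing $\sum_iT_d(x_i)$ on a nonempty open subset of $(-1,1)^n$ takes worst-case time $\Omega(\beta(n,d))$.*

*(b) If a straight-line program over $\mathbb R$ computes $T_d(x_1),\dots,T_d(x_n)$ with $A$ additions and subtractions, and any number of multiplications and divisions, then $A+n=\Omega(\beta(n,d))$.*

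*Proof.* Part (a) follows from Theorems 4.2 and A.1.

For (b), remove identically zero intermediate results. Choose an open subset of the cube on which every remaining result has a fixed nonzero sign. Represent each result by the logarithm of its absolute value. Products and quotients become affine operations, and each addition or subtraction takes two exponentials and one logarithm.

Converting the inputs and outputs and supplying the sines takes $O(n)$ more gates, on a smaller open set. We obtain the configuration in the proof of Theorem 4.2 with $N=O(A+n)$, and that proof gives $N=\Omega(\beta(n,d))$. □

## 5 CONCLUSION

With real exponentials and logarithms, the circuit complexity of a polynomial can differ between open sets by an unbounded factor. Its global circuit complexity can also exceed its machine complexity by an unbounded factor. Both effects occur in degree $n$ with $n$ variables, so the regional hypothesis of the lifting theorem is needed even for such targets.

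## AI USE STATEMENT

Claude (Anthropic) developed the proofs and wrote this paper. The proofs have not been refereed or machine-checked.

## REFERENCES

Anonymous. Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

R. Bianconi. Nondefinability results for expansions of the field of real numbers by the exponential function and by the restricted sine function. *Journal of Symbolic Logic*, 62:1173–1178, 1997.

G. Binyamini. Bezout-type theorems for differential fields. *Compositio Mathematica*, 153:867–888, 2017.

J. M. Boardman. Singularities of differentiable maps. *Publications Mathématiques de l'IHÉS*, 33:21–57, 1967.

E. Bombieri, D. Masser, and U. Zannier. Anomalous subvarieties: structure theorems and applications. *International Mathematics Research Notices*, 2007.

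A. Borodin and S. Cook. On the number of additions to compute specific polynomials. *SIAM Journal on Computing*, 5:146–157, 1976.

E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

A. Gabrielov. Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality. *Selecta Mathematica*, 1:113–127, 1995.

A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In *The Arnoldfest*, pp. 191–200, 1999.

D. Grigoriev. Lower bounds in algebraic computational complexity. *Zapiski Nauchnykh Seminarov LOMI*, 118:25–82, 1982.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.

A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

D. G. Northcott and D. Rees. Reductions of ideals in local rings. *Proceedings of the Cambridge Philosophical Society*, 50:145–158, 1954.

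R. Raz. Exponential lower bounds for non-commutative circuits. arXiv:2612.06725, 2026.

J.-J. Risler. Additive complexity and zeros of real polynomials. *SIAM Journal on Computing*, 14:178–183, 1985.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. In *STOC*, 2026. arXiv:2603.11332.

A. Seidenberg. Differential ideals in rings of finitely generated type. *American Journal of Mathematics*, 89:22–42, 1967.

V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 20:238–251, 1973.

H. Whitney. Tangents to an analytic variety. *Annals of Mathematics*, 81:496–549, 1965.

## A IMPORTED RESULTS

**Theorem A.1** (Anonymous, 2026, Theorem 3.3). *Let $P$ be a nonempty open set. Suppose every eAC computing $F$ on a nonempty open subset of $P$ has size at least $s$. Then every numerically-branched algorithm computing $F$ on $P$ takes worst-case time at least $s$.*

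**Theorem A.2** (Baur & Strassen, 1983; in the form of Anonymous, 2026, Theorem A.1). *If an eAC of size $s$ computes a function of $n$ variables on an open set, then an eAC of size $O(s+n)$ computes its gradient on that set.*

**Theorem A.3** (Bézout's inequality and compactness of Chow varieties; see Heintz, 1983, and Chirka, 1989). *Algebraic sets satisfy $\deg(V\cap W)\le\deg V\deg W$. Every sequence of algebraic subsets of $\mathbb C^M$ of degree at most $\Delta$ has a subsequence converging, as closed sets, to an algebraic set of degree at most $\Delta$. If its terms have pure dimension $e$, so does the limit, unless it is empty.*

**Theorem A.4** (Whitney, 1965). *Let $Y'\subseteq Y$ be varieties. For general $p\in Y'$, every limit of tangent spaces at smooth points of $Y$ tending to $p$ contains $T_pY'$.*

**Theorem A.5** (Seidenberg, 1967; Northcott & Rees, 1954). *In a Noetherian $\mathbb Q$-algebra, a derivation preserving an ideal preserves every minimal prime over it. If $(R,\mathfrak m)$ is a Noetherian local ring of dimension $c$ and $I$ is $\mathfrak m$-primary, then $\bigoplus_{\ell\ge0}I^\ell/\mathfrak mI^\ell$ has dimension $c$.*

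## B PROOFS FOR SECTION 3

### B.1 Degrees of Derived Varieties

Give the coordinates of an affine space positive integer weights. For a variety $V$ of dimension $e$, let $H_V(a)$ be the dimension of the space of restrictions to $V$ of polynomials of weighted degree at most $a$. This function is nondecreasing and eventually a quasi-polynomial of degree $e$. Hence

$$\delta(V)=\lim_{a\to\infty}e!\,H_V(a)/a^e$$

exists. We use three properties.

1. For the whole space, $\delta$ is the reciprocal of the product of the weights. If all weights are $1$, then $\delta(V)=\deg V$.
2. If a coordinate projection maps $V$ dominantly to a variety $V'$ of the same dimension, then $\delta(V')\le\delta(V)$. This holds because $H_{V'}\le H_V$.
3. Let $g$ have weighted degree at most $b$ and not vanish identically on $V$. Every component $V'$ of $V\cap\{g=0\}$ has $\delta(V')\le b\,\delta(V)$. This follows by summing $H_{V'}(a)\le H_V(a)-H_V(a-b)$ over $a,a-b,a-2b,\dots$.

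For a finite set $J$ of positive integers, let $A_J=\mathbb C[\epsilon_j:j\in J]/(\epsilon_j^2:j\in J)$. Write an $A_J$-point as $\sum_{S\subseteq J}p_S\prod_{j\in S}\epsilon_j$. Let $T^JV$ be the closure of the set of $A_J$-points of $V$ based at smooth points. This is the iterated tangent bundle, a variety of dimension $2^{|J|}\dim V$.

Put $c_j=4^j$ and $c_S=\sum_{j\in S}c_j$. Each coordinate of $p_S$ receives its original weight plus $c_S$.

The next lemma needs no transversality assumption.

**Lemma B.1.** *In the situation of property 3,*

$$\delta(T^JV')\le\delta(T^JV)\prod_{S\subseteq J}(b+c_S).$$

*Proof.* Evaluate $g$ at an $A_J$-point, and call the resulting coefficients $g_S$. Each $g_S$ has weighted degree at most $b+c_S$.

In the normalization of $V$, take a general point of a divisor lying over $V'$. The normalization is smooth there and has local coordinates $(\sigma,y)$ with $g=\sigma^\nu$ for some $\nu\ge1$. The hypersurface $\sigma=0$ maps locally isomorphically to $V'$.

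Consider the $A_J$-points of this chart whose $\sigma$-coordinate is a scalar. They form a connected manifold. Let $R\subseteq T^JV$ be the Zariski closure of its image.

Where $\sigma\ne0$, the function $g$ is scalar exactly when $\sigma$ is. So $R$ is a component of $T^JV\cap\{g_S=0:S\ne\emptyset\}$, of codimension $2^{|J|}-1$. The points with $\sigma=0$ give an open piece of $T^JV'$. Counting dimensions, $T^JV'$ is a component of $R\cap\{g=0\}$, and $g$ does not vanish identically on $R$. Now apply property 3 once for each $S$. □

*Proof of Proposition 3.4.* Put

$$J_j=\{j+1,\dots,k\},\qquad P_j(a)=\prod_{S\subseteq J_j}(a+c_S),\qquad e_j=\dim Y_j,$$

and define

$$\mu_j=\delta(T^{J_j}Y_j)\,P_j(1)^{e_j}.$$

By property 1, $\mu_0=1$ and $\mu_k=\deg Y_k$.

Let $W\subseteq TY_{j-1}$ be the variety whose projection defines $Y_j$. If its general fiber has positive dimension, fix at a general value a tangent coordinate that is transcendental over $\mathbb C(Y_j)$. This is a cut that preserves dominance. Repeating it, we may assume $\dim W=e_j$. Then $W$ arises from $TY_{j-1}$ by exactly $2e_{j-1}-e_j$ proper cuts.

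Give $p$ weight $1$ and $\xi$ weight $1+c_j$. Admissible polynomials then have weighted degree at most $2+c_j$. Moreover $T^{J_j}(TY_{j-1})=T^{J_{j-1}}Y_{j-1}$, with matching weights.

The map $W\to Y_j$ is generically a local isomorphism, so $T^{J_j}W\to T^{J_j}Y_j$ is dominant. Property 2 and Lemma B.1 give

$$\delta(T^{J_j}Y_j)\le\delta(T^{J_{j-1}}Y_{j-1})\,P_j(2+c_j)^{2e_{j-1}-e_j}.$$

Since $P_{j-1}(1)=P_j(1)P_j(1+c_j)$, it follows that

$$\frac{\mu_j}{\mu_{j-1}}\le\left(\frac{P_j(2+c_j)}{P_j(1+c_j)}\right)^{e_{j-1}}\left(\frac{P_j(2+c_j)}{P_j(1)}\right)^{e_{j-1}-e_j}.$$

Grouping subsets by their largest element gives

$$\sum_{\emptyset\ne S\subseteq J_j}\frac1{c_S}\le\sum_{l>j}\frac{2^{l-j-1}}{4^l}=\frac1{2c_j}.$$

The first ratio is therefore at most $\exp(3/(2c_j))$. The second is at most

$$(2+c_j)\exp\big((1+c_j)/(2c_j)\big)\le4^{j+1}.$$

The dimension drops are nonnegative and sum to at most $N$. Multiplying over $j$ yields

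$$\deg Y_k\le\exp(N/2)\,4^{(k+1)N}\le4^{(k+2)N}.\qquad\square$$

### B.2 The Envelope with No Loss of Dimension

*Proof of Theorem 3.2 for the second pair.* Use the local coordinates $(x,\ln\kappa)$ to define the vector fields

$$D_l=\partial/\partial x_l,\qquad \partial_a=\sum_ja_j\,\partial/\partial\ln\kappa_j\quad(a\in\mathbb C^t).$$

They commute. They are dual to the forms $(\mathrm dx,\omega)$, so they are rational and regular on $X^\circ$.

Let $S$ be the space of $a$ for which $\eta(\partial_a)$ is constant on $L$, and call that constant $\lambda(a)$. Consider the functions

$$\eta_i(D_l)\qquad\text{and}\qquad\eta_i(\partial_a)-\lambda_i(a)\quad(a\in S).\tag{5}$$

Let $I\subseteq\mathbb C[X^\circ]$ be the ideal generated by them and all their iterated $D$-derivatives. It vanishes on $L$. Let $Y$ be the closure of a component of its zero set that contains $L$. By Theorem A.5, every $D_l$ is tangent to $Y$. Since $\Theta(D_l)=0$ on $Y$, we have $f(Y)\ge n$.

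**Step 1. Constant relations.** For $p\in X^\circ$, let $S_p$ be the space of $a$ such that all $D$-derivatives of $\eta(\partial_a)$ of positive order vanish at $p$. We have $S_p\supseteq S$ on $Y\cap X^\circ$, with equality on $L$. By semicontinuity of rank, $S_p=S$ for general $p\in Y$.

At such a point, every tangent vector to $Y$ is some $\partial_a$ plus a combination of the $D_l$. Then $\partial_a$ is itself tangent, so it annihilates $I$ at $p$. Commutation gives

$$\partial_aD^\alpha\eta(D_l)=D^\alpha D_l\,\eta(\partial_a)$$

for every multi-index $\alpha$. Hence $a\in S_p=S$. So $\Theta(T_pY)$ lies in $E=\{(a,\lambda(a)):a\in S\}$, which meets $0\oplus\mathbb C^n$ trivially.

**Step 2. The degree.** Let $c=\operatorname{codim}Y$, which we may assume positive, and put $Q=\prod_jv_j\prod_iz_iw_i$. By Cramer's rule, the fields $QD_l$ and the functions (5) multiplied by $Q^2$ are polynomial of degree $O(N)$. The iterated derivatives of these polynomials along these fields generate $I$.

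Localize at the generic point of $Y$, with maximal ideal $\mathfrak m$. The derivations preserve $I$ and $\mathfrak m$, so they act on $\bigoplus_\ell I^\ell/\mathfrak mI^\ell$. By Theorem A.5, they act on a quotient domain of transcendence degree $c$ over $\mathbb C(Y)$. This domain is generated by the degree-one classes of our iterated derivatives.

Adjoin those classes to $\mathbb C(Y)$ in increasing order of differentiation. If one order fails to raise the transcendence degree, then so does every later order, as one sees by differentiating minimal polynomials. Hence there are $G_1,\dots,G_c$, of order less than $c$, with algebraically independent classes. Each has degree $O(N^2)$.

Every homogeneous relation among the $G_l$ with polynomial coefficients therefore has all its coefficients in $\mathfrak m$. So the closure $\Gamma$ of the graph of $[G_1:\dots:G_c]$ contains $Y\times\mathbb P^{c-1}$.

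The fiber of $\Gamma$ over a general $\gamma\in\mathbb P^{c-1}$ has pure dimension $N-c+1$. None of its components lies in $\{G_1=0\}$, since that condition defines a proper subset of the variety $\Gamma$. Thus $Y$ lies in a component $V$ of

$$\{\gamma_1G_l=\gamma_lG_1:\ 2\le l\le c\}$$

that has dimension $N-c+1$ and on which $G_1$ is not identically zero. It follows that $Y$ is a component of $V\cap\{G_1=0\}$. Bézout's inequality gives $\deg Y\le O(N^2)^c=N^{O(N)}$. Since $Y\supseteq L$, this proves both (a) and (b) with $h=0$. □
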